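# THE COST OF AN UNCERTAIN ANCHOR IN ZEROTH-ORDER SHRINKAGE: SHARP BOUNDS ON ONE-STEP QUADRATIC DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shrinking a zeroth-order (ZO) estimate toward an anchor uses no extra queries, but the same queries must then reveal whether the anchor is useful. We determine what this costs for one optimally scaled step on an isotropic quadratic in dimension $r\to\infty$, given exact slopes along $m=o(r)$ iid sphere directions. The gradient norm is known. Its cosine with the anchor is unknown and may be negative. For $m=o(\sqrt r)$, the largest fraction of the best fixed mixture's descent that any rule can guarantee is $(8+o(1))m/\sqrt r$. Shrinkage with an arbitrary data-dependent coefficient in $[0,1]$ guarantees only $m^2/r$, up to logarithmic factors that we identify, and ridge shrinkage only order $m/r$. For estimation risk, three directions suffice to come within a constant factor. We then fix $m$ and allow a fixed fractional loss relative to the raw estimate at every gradient. At a given cosine $\rho\in(0,1)$, fixed mixtures and ridge rules gain a bounded factor. The best shrinkage rule gains order $r^{2\rho/(1+2\rho)}$ times an explicit power of $\log r$. Unrestricted rules gain order $r$, with a limiting constant that we compute exactly.

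## 1 INTRODUCTION

A ZO estimate built from a few random directions is noisy, so it is natural to move it toward an anchor such as a past update or a surrogate gradient. Anonymous (2026) studies this operation after optimizing the step size. For a fixed number of directions in high dimension, a particular ridge rule reduces estimation risk, yet with zero anchor it loses a few percent of the descent of the unprocessed estimate, called Raw. With a bounded anchor and positive expected alignment, it loses to a fixed half mixture. A fixed mixture with jointly fitted coefficient and step also wins all 220 of that paper's simulated comparisons.

These findings leave two questions. Could a better rule match the best fixed mixture without being told its coefficient? Could a nonlinear coefficient achieve something that no fixed coefficient can? Both questions matter when the anchor's quality is unknown, which is the usual reason for choosing shrinkage from the data.

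We answer them by optimizing over all rules that process the same slopes. Table 1 summarizes the results for isotropic quadratics. The theorems also cover Hessians of large effective rank under condition (2).

Table 1: One-step results for $H=I$ and $r\to\infty$, with $\ell=\log(\sqrt r/m)$. A safe rule keeps a fraction $1-\delta$ of Raw's descent at every unit gradient.

| Rules | Guaranteed fraction of the best mixture's descent, $m=o(\sqrt r)$ | Largest safe gain over Raw at cosine $\rho$, for fixed $m$ and $\rho,\delta\in(0,1)$ |
|---|---|---|
| Fixed or ridge | $\Theta(m/r)$ | $\Theta(1)$ |
| Any coefficient in $[0,1]$ | $\Theta(m\ell(m+\ell)/r)$ | $\Theta\big(r^{\frac{2\rho}{1+2\rho}}(\log r)^{\frac{2+(m-2)\rho}{1+2\rho}}\big)$ |
| All | $(8+o(1))m/\sqrt r$ | $(\Phi+o(1))\rho^2r/m$, with $\Phi$ in (7) |

**Contributions.** First, we prove that for $m=o(\sqrt r)$ every rule loses a factor of at least $(1-o(1))\sqrt r/(8m)$ to the best fixed mixture at some gradient, and that the constant is sharp. A constant-factor guarantee therefore needs order $\sqrt r$ directions for descent, compared with three for risk.

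Second, we find the optimal orders for ridge rules and for arbitrary shrinkage coefficients. Under a common safety requirement, a threshold coefficient beats every fixed mixture by a power of the dimension, and no coefficient improves its order.

Third, for a fixed direction count, we compute the exact limiting tradeoff between worst-case loss and gain over all rules.

## 2 Related work

The closest work is Anonymous (2026), from which we take the model, the descent criterion, the ridge family, and the fixed-mixture control. Its limit theorems concern one shrinkage rule, and its weighting and projection benchmarks are evaluated at a known gradient. We require one rule to serve every gradient and bound all such rules.

Another approach spends queries on the auxiliary direction. Guided evolutionary strategies bias the sampling law toward it (Maheswaranathan et al., 2019). Cheng et al. (2019) estimate its cosine with the gradient and minimize an optimally rescaled risk. With one query along the anchor and $m$ random queries, projection attains expected squared cosine $\rho^2+(1-\rho^2)m/(r-1)$ (Meier et al., 2019; Cheng et al., 2021). Ryabchenko et al. (2026) query hint subspaces and adapt to their quality up to logarithmic factors. Our lower bound shows that post-processing a few random slopes cannot replace such queries.

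The statistical background is estimation that benefits from a guess while limiting its harm (James & Stein, 1961; Hodges & Lehmann, 1952; Bickel, 1984). Our change-of-measure arguments follow the ideas of Chapman & Robbins (1951) and Brown & Low (1996). Averaging over rotations is the Hunt–Stein device, and our threshold rule is a preliminary-test estimator (Bancroft, 1944). Optimized descent differs from the risks in that literature because it is a ratio of moments, with a step that may change with the gradient.

## 3 Comparing rules when the anchor is uncertain

### 3.1 The update model

Consider $F(v)=F(0)+g^\top v+\frac12v^\top Hv$ on $\mathbb R^r$ with $H\succ0$. The gradient norm is known, and we normalize it to one. The data are $m$ iid uniform unit directions $u_i$ and their slopes $g^\top u_i$. Raw and the optimized descent of an update $Y$ are

$$X=\frac rm\sum_{i=1}^m(g^\top u_i)u_i,\qquad \mathcal D_H(Y;g)=\sup_{\eta\ge0}\mathbb E[F(0)-F(-\eta Y)]=\frac{(\mathbb E\,g^\top Y)_+^2}{2\,\mathbb E\,Y^\top HY},\tag{1}$$

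with $\mathcal D_H(0;g)=0$.

Fix a unit anchor direction $a$. Normalize $a^\top Ha=1$ and put $k=\operatorname{tr}H$. The Hessian is known up to orthogonal maps fixing $a$, and $\mathcal H$ denotes the resulting family of matrices $Q^\top HQ$. All limits are taken as $r\to\infty$ under

$$m\|H\|_{\rm op}=o(k),\qquad \log k=o(\sqrt r).\tag{2}$$

These conditions imply $m=o(r)$ and $m=o(k)$. For $H=I$ we have $\mathcal H=\{I\}$ and $k=r$, and (2) says only that $m=o(r)$.

A *rule* is a measurable, possibly randomized function $Y$ of the data with $\sup_g\mathbb E\|Y\|^2<\infty$. It may depend on $a$, $m$, and $\mathcal H$. We distinguish three subclasses.

- A *fixed mixture* is $cX+da$ with constants $c,d\ge0$.
- A *shrinkage rule* is $\alpha a+q(X-\alpha a)$, where $\alpha\ge0$ is constant and $q\in[0,1]$ is any, possibly randomized, function of the data.
- A *ridge rule* is a shrinkage rule with $q=1-\lambda/(\|X-\alpha a\|^2+\tau^2)$, for any $\tau>0$ and $0\le\lambda\le\tau^2$.

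### 3.2 Two measures of performance

The first benchmark is the best fixed mixture at the true gradient, $\mathcal M_H(g)=\sup_{c,d\ge0}\mathcal D_H(cX+da;g)$. Put $b=\sqrt{m/k}$. Lemma A.1 gives, uniformly in the cosine $\rho=g^\top a$,

$$2\mathcal D_H(X;g)\sim b^2,\qquad 2\mathcal M_H(g)\sim b^2+\rho_+^2.\tag{3}$$

The second benchmark is Raw. Call a rule *$\delta$-safe* if $\mathcal D_H(Y;g)\ge(1-\delta)\mathcal D_H(X;g)$ for all unit $g$ and all $H\in\mathcal H$. For each class of rules, define the guaranteed fraction and the safe gain at cosine $\rho$:

$$\mathcal C=\sup_Y\inf_{g,H}\frac{\mathcal D_H(Y;g)}{\mathcal M_H(g)},\qquad \mathcal G=\sup_{Y\ \delta\text{-safe}}\ \inf_{g^\top a=\rho,\ H}\frac{\mathcal D_H(Y;g)}{\mathcal D_H(X;g)}.\tag{4}$$

Each rule receives its optimal step at each gradient. The upper bounds below therefore also hold for any other choice of deterministic step.

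## 4 Competing with the best fixed mixture

### 4.1 The optimal guaranteed fraction

**Theorem 4.1** (Cost of an unknown cosine). *Assume (2), and put $\varepsilon=m/\sqrt k$.*

1. *Over all rules, $\mathcal C_{\rm all}\asymp\min\{1,\varepsilon\}$. If $\varepsilon\to0$, then $\mathcal C_{\rm all}=(8+o(1))\varepsilon$. If $\varepsilon\to\infty$, then $\mathcal C_{\rm all}\to1$.*
2. *If $\varepsilon\to0$ and $\ell=\log(1/\varepsilon)$, then over shrinkage rules $\mathcal C_{\rm shr}\asymp m\ell(m+\ell)/k$.*
3. *Over fixed mixtures, and over ridge rules, $\mathcal C\asymp m/k$.*

*The implied constants are absolute.*

The loss comes from two different scales. By (3), the anchor becomes useful at cosine $\sqrt{m/k}$. Random slopes reveal its sign only at cosine $1/\sqrt m$. The hardest case is their geometric mean, $k^{-1/4}$. There, a rule that still descends at the opposite cosine gains essentially at most a factor eight over Raw, while the best mixture gains $\sqrt k/m$.

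The constant eight is approached by the affine rules

$$Y=X+\big(2\theta k^{1/4}+\sqrt k\,a^\top X\big)a,\qquad \theta\uparrow1.\tag{5}$$

Their anchor coefficient takes both signs, so its fluctuations cancel when the anchor is uninformative. A shrinkage coefficient always pulls toward the anchor, which causes the additional loss in part 2.

The optimal order does not require a step tuned to the gradient. The linear rule $X+\min\{\sqrt k,k/m\}(a^\top X)a$ attains it with a single step size and without knowledge of $\|g\|$ (Appendix B.2).

### 4.2 The same comparison for estimation risk

**Proposition 4.2** (Three directions suffice for risk). *For $3\le m\le r-2$, there is a rule $Y$ such that, at every unit gradient,*

$$\mathbb E\|Y-g\|^2\le\frac{m-1}{m-2}\Big(1+\frac m{r-3}\Big)\inf_{c,d\in\mathbb R}\mathbb E\|cX+da-g\|^2.$$

For $H=I$ and $1\ll m\ll\sqrt r$, one rule thus matches the best mixture's risk asymptotically, while every rule retains a vanishing fraction of the best mixture's descent at some gradient.

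One query along $a$ removes this obstacle. It reveals $\rho$, and by Lemma A.1 the update $X+\rho_+b^{-2}a$ attains $(1-o(1))\mathcal M_H(g)$.

## 5 Gains under a bound on the loss

### 5.1 A useful nonlinear coefficient

Safety restricts a fixed mixture to a bounded anchor weight, since the anchor may point uphill. A nonlinear coefficient can reserve a much larger weight for favorable data.

**Theorem 5.1** (Largest safe gain from shrinkage). *Assume (2), and fix $m\ge1$ and $\rho,\delta\in(0,1)$. Fixed mixtures and ridge rules have $\mathcal G\asymp1$, whereas*

$$\mathcal G_{\rm shr}\asymp k^{\frac{2\rho}{1+2\rho}}(\log k)^{\frac{2+(m-2)\rho}{1+2\rho}}.\tag{6}$$

*The implied constants depend only on $m,\rho,\delta$.*

The rule attaining this order moves toward a distant anchor when the slopes agree strongly with it. Up to logarithms, such an event has probability $\pi$ at cosine zero and $\pi^{1/(1+\rho)}$ at cosine $\rho$. Safety permits a move of length $1/\pi$. Equating its energy $\pi^{1/(1+\rho)-2}$ with Raw's energy, of order $k$, gives the exponent.

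### 5.2 The exact tradeoff over all rules

For $y,w\in\mathbb R^m$, put $P=\|y\|^2/m$, $V_\pm=\|y\pm w\|^2/2$, and

$$L=(1-\rho^2)^{-m/2}\exp\Big(\frac{\rho V_+}{2(1+\rho)}-\frac{\rho V_-}{2(1-\rho)}\Big).$$

This is the likelihood ratio of correlation $\rho$ against correlation zero for $m$ standard normal pairs. Write $\mathsf E$ for expectation at correlation zero.

**Theorem 5.2** (Optimal loss–gain tradeoff). *Under the assumptions of Theorem 5.1, define $\nu>0$ and $\Phi\in(0,1)$ by*

$$\mathsf E\frac{\nu P}{L+\nu}=1-\delta,\qquad \Phi=1+\nu-\Big(\mathsf E\frac1{L+\nu}\Big)^{-1}.\tag{7}$$

*Then $\mathcal G_{\rm all}=(\Phi+o(1))\rho^2k/m$. Moreover, $\Phi/\delta\to(1-\rho^2)^{-m}-1$ as $\delta\downarrow0$.*

By (3), $\Phi$ is the fraction of the best mixture's descent that a safe rule can recover at the specified cosine. This is consistent with Theorem 4.1, whose hardest cosine tends to zero.

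## 6 Discussion and Conclusion

### 6.1 Discussion

The strength of a fixed-mixture control depends on how its coefficient is obtained. With the cosine supplied, it can outperform any given processing rule by a polynomial factor. Without it, and under a safety requirement, it is polynomially weaker than a threshold rule. Retuning the ridge family changes neither order.

The results concern expected descent over one step with iid directions. They do not cover adaptive queries or information accumulated across steps. The gains in Section 5 use the optimized step in (1), and those in Theorem 5.1 come from rare large moves. Condition (2) excludes bounded effective rank, and hence the family of Anonymous (2026) in which one curvature grows linearly with $r$.

### 6.2 Conclusion

On isotropic quadratics, competing with the best anchored mixture takes three random directions in risk and order $\sqrt r$ in descent. Below that scale, unrestricted rules, general shrinkage, and ridge shrinkage have different optimal guarantees. When a query along the anchor is available, it removes the loss asymptotically.

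## REFERENCES

Anonymous. Shrinkage in zeroth-order optimization: Estimation risk and expected descent. Submission to ICLR 2027, 2026.

T. A. Bancroft. On biases in estimation due to the use of preliminary tests of significance. *Annals of Mathematical Statistics*, 15:190–204, 1944.

P. J. Bickel. Parametric robustness: Small biases can be worthwhile. *Annals of Statistics*, 12:864–879, 1984.

L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24:2524–2535, 1996.

D. G. Chapman and H. Robbins. Minimum variance estimation without regularity assumptions. *Annals of Mathematical Statistics*, 22:581–586, 1951.

S. Cheng, Y. Dong, T. Pang, H. Su, and J. Zhu. Improving black-box adversarial attacks with a transfer-based prior. In *NeurIPS*, 2019.

S. Cheng, G. Wu, and J. Zhu. On the convergence of prior-guided zeroth-order optimization algorithms. In *NeurIPS*, 2021.

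J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

W. James and C. Stein. Estimation with quadratic loss. In *Fourth Berkeley Symposium*, volume 1, pp. 361–379, 1961.

B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28:1302–1338, 2000.

N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, and J. Sohl-Dickstein. Guided evolutionary strategies: Augmenting random search with surrogate gradients. In *ICML*, 2019.

F. Meier, A. Mujika, M. M. Gauy, and A. Steger. Improving gradient estimation in evolutionary strategies with past descent directions. arXiv:1910.05268, 2019.

A. Ryabchenko, J. Qian, and W. Mou. Adaptively incorporating directional hints into zeroth-order optimization. arXiv:2609.08277, 2026.

**Guide to the appendices.** Appendix A reduces an arbitrary rule to four scalar statistics and computes the likelihood of the cosine. Appendix B proves Section 4, and Appendix C proves Section 5. Error terms in the upper bounds are uniform over rules.

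# A Reduction to a regression on the cosine

## A.1 Curvature energy

**Lemma A.1.** *Uniformly over $g$, $H\in\mathcal H$, and statistics $|q|\le1$ and $t\in L^2$, we have $\mathbb EX^\top HX\sim b^{-2}$ and*

$$\mathbb E(qX+ta)^\top H(qX+ta)=\mathbb E[q^2X^\top HX]+\mathbb Et^2+o(b^{-2}+\mathbb Et^2).$$

*Proof.* The fourth moments of the sphere give $\mathbb EX=g$ and

$$\operatorname{Cov}X=\frac{rI+(r-2)gg^\top}{m(r+2)}.\tag{8}$$

Hence $\mathbb EX^\top HX=\frac r{r+2}b^{-2}+O(\|H\|_{\rm op})$, and $\|H\|_{\rm op}=o(b^{-2})$ by (2). Also $\mathbb EXX^\top\preceq3I$ and $\|Ha\|^2\le\|H\|_{\rm op}$. The cross term is therefore at most $2(3\|H\|_{\rm op}\mathbb Et^2)^{1/2}$ in absolute value. □

Maximizing $(c+d\rho)_+^2/(c^2b^{-2}+d^2)$ over $c,d\ge0$ now proves (3).

## A.2 Symmetrization and truncation

Let $\mathbb P_\rho$ be the law of the data when $g=\rho a+\sqrt{1-\rho^2}\,\xi$, with $\xi$ uniform on the unit sphere of $a^\perp$. Put $n=r-1$, $h=(k-1)/n$, and $U=\operatorname{span}(u_1,\dots,u_m)$. Almost surely $a\notin U$. Writing $\Pi$ for orthogonal projection, define nonnegative statistics by

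$$G^2=\frac{\|\Pi_Ug\|^2}{b^2h(1-\|\Pi_Ua\|^2)},\qquad J^2=\frac{\|\Pi_Ua\|^2}{b^2h(1-\|\Pi_Ua\|^2)}.$$

Both squared projections have the $\mathrm{Beta}(m/2,(r-m)/2)$ law, and $b^2h\sim m/r$. This law, multiplied by $r/m$, has mean one and bounded moments of each fixed order. Also $(1-\|\Pi_Ua\|^2)^{-1}\to1$ in every $L^p$ with $p<\infty$. Thus, uniformly in $\rho$,

$$\mathbb E_\rho G^2\to1,\qquad \mathbb E_\rho[G^4+J^4]=O(1).\tag{9}$$

**Lemma A.2.** *Suppose $2\mathcal D_H(Y;g)\ge\psi(g^\top a)^2$ for all unit $g$ and $H\in\mathcal H$, where $\psi>0$. For any event $\mathcal E$ determined by the data, there are statistics $\gamma,t,\hat t$ and $s\ge0$, vanishing off $\mathcal E$, with*

$$|\gamma|\le bGs,\qquad |t-\hat t|\le bJs.\tag{10}$$

*Put $N_\rho^2=\mathbb E_\rho[s^2+\hat t^2]$. Whenever $(b+|\rho|)\,\mathbb P_\rho(\mathcal E^c)^{1/4}=o(\psi(\rho))$, they satisfy*

$$\mathbb E_\rho[\gamma+\rho t]\ge(1-o(1))\,\psi(\rho)N_\rho>0.\tag{11}$$

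*If $Y$ is a shrinkage rule, then $t\ge0$.*

*Proof.* By Jensen's inequality we may average out the rule's randomization. The average of $\mathcal H$ is $\bar H=aa^\top+h\Pi_{a^\perp}$, so the hypothesis gives

$$\mathbb E\,g^\top Y\ge\psi(g^\top a)(\mathbb EY^\top\bar HY)^{1/2}>0.\tag{12}$$

Replace $Y$ by $\int Q^\top Y((Qu_i,g^\top u_i)_i)\,dQ$, using Haar measure on the orthogonal maps fixing $a$. The argument of $Y$ has the law of the data at gradient $Qg$. Linearity and Minkowski's inequality therefore preserve (12), whose two sides now depend only on $\rho$.

The new rule is equivariant. It is thus fixed by every orthogonal map that fixes $a$ and all $u_i$, so $Y=Y_U+ta$ with $Y_U\in U$. For a shrinkage rule the averaging only changes $q$, and $t=\alpha(1-q)\ge0$. Set

$$\gamma=g^\top Y_U,\qquad \hat t=a^\top Y,\qquad s=\sqrt h\,\|\Pi_{a^\perp}Y_U\|.$$

The slopes determine $\gamma$. We have $g^\top Y=\gamma+\rho t$ and $Y^\top\bar HY=s^2+\hat t^2$. The inequality $\|\Pi_{a^\perp}Y_U\|^2\ge(1-\|\Pi_Ua\|^2)\|Y_U\|^2$ gives (10).

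By (9), (10), and Hölder's inequality, $\mathcal E^c$ contributes at most $O((b+|\rho|)\mathbb P_\rho(\mathcal E^c)^{1/4})(\mathbb E_\rho Y^\top\bar HY)^{1/2}$ to the left side of (12). Set the four statistics to zero there. The alignment stays positive, which forces $N_\rho>0$, and the energy does not increase. This proves (11). □

We repeatedly use two consequences of (9) and (10), valid at every cosine:

$$\mathbb E_\rho|\gamma|\le(1+o(1))\,b\,(\mathbb E_\rho s^2)^{1/2},\qquad \mathbb E_\rho|t-\hat t|\lesssim b\,(\mathbb E_\rho s^2)^{1/2}.\tag{13}$$

## A.3 The likelihood

Choose a uniformly random orthonormal basis $e_1,\dots,e_m$ of $\Pi_{a^\perp}U$. Define $w_j$ by $\sqrt n\,e_j+w_ja\in U$, and put $y_j=g^\top(\sqrt n\,e_j+w_ja)$. Given the directions and the basis, observing the slopes is equivalent to observing

$$y=\rho w+\sqrt{1-\rho^2}\,Z,\qquad Z_j=\sqrt n\,\xi^\top e_j.$$

The vector $Z$ is independent of the directions and basis. It is centered, has covariance $I_m$, and has density proportional to $(1-\|Z\|^2/n)_+^{(n-m-2)/2}$. The vector $w$ is spherically symmetric with

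$$\|w\|^2=\frac{n\|\Pi_Ua\|^2}{1-\|\Pi_Ua\|^2}\overset d=\frac{n\chi^2_m}{\chi^2_{r-m}},$$

where the two chi-square variables are independent. Its density is proportional to $(1+\|w\|^2/n)^{-r/2}$.

Laurent & Massart (2000, Lemma 1) show that each of the events $\chi_d^2\ge d+2\sqrt{d\kappa}+2\kappa$ and $\chi_d^2\le d-2\sqrt{d\kappa}$ has probability at most $e^{-\kappa}$. The variables $\|w\|^2$, $\|Z\|^2$, and $(w^\top Z)^2/\|w\|^2$ are stochastically bounded by $n\chi_j^2/\chi_{n-m}^2$ with $j=m,m,1$. Hence, for $1\le\kappa=o(r)$, with probability at least $1-6e^{-\kappa}$,

$$\|w\|^2+\|Z\|^2\lesssim m+\kappa,\qquad |w^\top Z|\lesssim\sqrt{\kappa(m+\kappa)}.\tag{14}$$

Let $S_\rho=\|y-\rho w\|^2/(1-\rho^2)$. Where $S_\rho,S_{\rho'}\le K=o(n)$, both likelihoods are positive. The mean value theorem applied to the log density of $Z$ gives

$$\log\frac{d\mathbb P_\rho}{d\mathbb P_{\rho'}}=\frac m2\log\frac{1-\rho'^2}{1-\rho^2}-\frac{1+O((m+K)/n)}2\,(S_\rho-S_{\rho'}).\tag{15}$$

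# B Proofs of the comparisons with the best mixture

## B.1 Upper bounds in Theorem 4.1, parts 1 and 2

Suppose a rule guarantees a fraction $f>0$. By (3), Lemma A.2 applies with $\psi(\rho)^2=(1-o(1))f(b^2+\rho_+^2)$. Taking $\rho=0$ without truncation and using (13) gives $f\le1+o(1)$.

Now let $\varepsilon\to0$ and put $z=\sqrt{\ell(m+\ell)}$. Both claimed bounds exceed $\varepsilon^2$, so we may assume $f\ge\varepsilon^2$. Then $\psi\gtrsim\varepsilon b$. For a large absolute constant $C$, let

$$\mathcal E=\{\|y\|^2+\|w\|^2\le C(m+\ell),\ |y^\top w|\le Cz\}.$$

For $0<\rho\le1/z$, (14) with $\kappa=12\ell$ gives $\mathbb P_{\pm\rho}(\mathcal E^c)\le6\varepsilon^{12}$. Since $b+\rho\lesssim m^{-1/2}=b/\varepsilon$, inequality (11) holds at both $\pm\rho$. On $\mathcal E$, the ratio $\Lambda=d\mathbb P_{-\rho}/d\mathbb P_\rho$ satisfies, by (15),

$$\log\Lambda=-(2+o(1))\rho\,y^\top w.\tag{16}$$

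**All rules.** Take $\rho=k^{-1/4}$. Then $\rho^2z^2\le\varepsilon\ell(1+\ell)\to0$, so $\Lambda\to1$ uniformly on $\mathcal E$. Since $m\rho^2=\varepsilon\to0$,

$$\mathbb E_\rho(y^\top w)^2=\rho^2\mathbb E\|w\|^4+(1-\rho^2)\mathbb E\|w\|^2\sim m.$$

Consequently $\rho^2\mathbb E_\rho[(1-\Lambda)^2;\mathcal E]\le(4+o(1))m\rho^4=(4+o(1))b^2$. Add (11) at $\rho$ to the inequality $\mathbb E_{-\rho}[\gamma-\rho t]>0$. By (13) and Cauchy–Schwarz,

$$\begin{aligned}(1-o(1))\psi(\rho)N_\rho&\le\mathbb E_\rho[(1+\Lambda)\gamma+\rho(1-\Lambda)t]\\&\le(2+o(1))\,b\,\big[(\mathbb E_\rho s^2)^{1/2}+(\mathbb E_\rho\hat t^2)^{1/2}\big]\le(\sqrt8+o(1))\,bN_\rho.\end{aligned}$$

Thus $f\le(8+o(1))b^2/\rho^2=(8+o(1))\varepsilon$. Together with $f\le1+o(1)$, passing to subsequences gives $\mathcal C_{\rm all}\lesssim\min\{1,\varepsilon\}$ for arbitrary $\varepsilon$.

**Shrinkage rules.** Take $\rho=1/z$, so that $\Lambda\asymp1$ on $\mathcal E$. Since $t\ge0$, (11) at $-\rho$ gives

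$$\rho\,\mathbb E_\rho t\lesssim\rho\,\mathbb E_{-\rho}t\le\mathbb E_{-\rho}\gamma\lesssim\mathbb E_\rho|\gamma|\lesssim bN_\rho.$$

Then (11) at $\rho$ yields $\psi(\rho)\lesssim b$, and hence $f\lesssim b^2z^2=m\ell(m+\ell)/k$.

## B.2 Affine rules attain part 1

Let $Y=X+(c+T\,a^\top X)a$. By (8) and Lemma A.1,

$$\mathbb Eg^\top Y=1+c\rho+T\rho^2,\qquad \mathbb EY^\top HY\le(1+o(1))\Big[b^{-2}+(c+T\rho)^2+\frac{T^2(1+\rho^2)}m\Big].$$

First take $c=0$, $T=\min\{\sqrt k,b^{-2}\}$, and the step $\eta=b^2/(1+2T^2/k)$. The bracket is at most $(1+T\rho^2)/\eta$. This step therefore decreases $F$ in expectation by at least $(\frac12-o(1))\eta(1+T\rho^2)$. By (3),

$$\mathcal C_{\rm all}\ge(1-o(1))\frac{\min\{1,\varepsilon\}}{1+2\min\{1,\varepsilon^{-2}\}}.$$

This gives the order and the limit as $\varepsilon\to\infty$.

For $\varepsilon\to0$, use (5) with fixed $\theta\in(0,1)$, and put $x=k^{1/4}\rho$. The alignment $p=1+2\theta x+x^2$ satisfies $p\ge(1-\theta)(1+x^2)$ and $p\ge2(1+\theta)x_+$. The bracket is at most $b^{-2}[2+6\varepsilon(1+x^2)]$, and $b^2+\rho_+^2=b^2(\varepsilon+x_+^2)/\varepsilon$. Uniformly in $x$,

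$$\frac{\varepsilon\,\mathcal M_H(g)}{\mathcal D_H(Y;g)}\le(1+o(1))\frac{2x_+^2+8\varepsilon(1+x^2)^2}{p^2}\le\frac1{2(1+\theta)^2}+o(1).$$

Letting $\theta\uparrow1$ completes part 1.

## B.3 A threshold coefficient attains part 2

Attach independent $R_i\sim\chi_r^2$ to the directions, as in Anonymous (2026, Appendix D.3). The pairs

$$(\tilde y_i,\tilde w_i)=\sqrt{R_i}\,(g^\top u_i,\ a^\top u_i)\tag{17}$$

are iid standard normal with correlation $\rho$. Hence $V=\|\tilde y+\tilde w\|^2/2$ has law $(1+\rho)\chi_m^2$. For $\beta>0$ and $0<\theta\le1/4$, define a shrinkage rule by

$$\pi(\rho)=\Pr\{(1+\rho)\chi_m^2>m+2\beta\},\qquad \alpha=\beta/\pi(0),\qquad q=1-\theta\,\mathbf 1\{V>m+2\beta\}.$$

Let $-1<\rho<0$ and $d=|\rho|/(1+\rho)$. At $v\ge m+2\beta$, the density of $V$ relative to that of $\chi_m^2$ is $(1+d)^{m/2}e^{-dv/2}\le e^{-\beta|\rho|}$. Thus $\alpha|\rho|\pi(\rho)\le1$, which also holds at $\rho=-1$. Since $g^\top X\ge0$, Lemma A.1 gives, at every cosine,

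$$2\mathcal D_H(Y;g)\ge(1-o(1))\frac{(1-2\theta+\theta\alpha\rho_+\pi(\rho))^2}{b^{-2}+\theta^2\alpha^2\pi(\rho)}.\tag{18}$$

Take $\theta=1/4$ and $\beta=z/12$. By Stirling's formula and $\log(1+x)\ge x/(1+x)$, the $\chi_m^2$ density at $m+v$, for $v\ge0$, has order

$$m^{-1/2}(1+v/m)^{m/2-1}e^{-v/2}\gtrsim m^{-1/2}e^{-3v^2/(m+v)}.$$

For $2\beta\le v\le2\beta+\sqrt m$, we have $v^2/(m+v)\le2+8\beta^2/(m+2\beta)\le2+\ell/3$. Integrating gives $\pi(0)\gtrsim\varepsilon$. As $b^2z^2\le\varepsilon^2\ell(1+\ell)$, eventually $\pi(0)\ge b^2z^2$.

For $\rho\le b$, (3) and (18) give $\mathcal D_H/\mathcal M_H\gtrsim\min\{1,\pi(0)^2/(b^2z^2)\}\ge b^2z^2$. For $\rho>b$, they give

$$\mathcal D_H/\mathcal M_H\gtrsim\min\{b^2\alpha^2\pi(\rho)^2,\ \pi(\rho)\}\gtrsim b^2z^2,$$

because $\pi$ is increasing. This completes part 2.

## B.4 Fixed mixtures and ridge rules

Fix $\rho\in(0,1)$ and $g$ with $g^\top a=\rho$. Constants in this subsection may depend on $\rho$. We show that the hypothesis of Lemma A.2 forces $\psi(\rho)\lesssim b$ in both classes.

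For a fixed mixture, positive descent at $-g$ requires $d\rho<c$. Lemma A.1 then gives $2\mathcal D_H(Y;g)\le(4+o(1))b^2$.

A ridge rule is already equivariant. Write its coefficients as $q(D)=1-\lambda/(D+\tau^2)$ and $t(D)=\alpha\lambda/(D+\tau^2)$. Put $D_\pm=\|X\mp\alpha a\|^2$ and $D_0=\|X\|^2+\alpha^2$.

The direction of $\Pi_{g^\perp}X$ is uniform and independent of $(\|X\|,g^\top X)$. Let $\omega$ be its cosine with $\Pi_{g^\perp}a$, and set $B=(1-\rho^2)(1-\omega^2)/2$. Then $\mathbb EB\asymp\mathbb EB^{-1}\asymp1$. The squared cosine between $X$ and $a$ is at most $\rho^2+(1-\rho^2)\omega^2=1-2B$, so $BD_0\le D_\pm\le2D_0$. The formula for $t$ and the fact that $q$ is nonnegative, increasing, and concave give

$$t(D_+)\le t(D_0)/B,\quad t(D_0)\le2t(D_-),\quad q(D_-)\le2q(D_0),\quad Bq(D_0)\le q(D_+).$$

Replacing $g$ by $-g$ replaces $X$ by $-X$. Positive descent at $-g$, the independence of $B$, and (13) therefore imply

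$$\rho\,\mathbb Et(D_+)\lesssim\rho\,\mathbb Et(D_-)\le\mathbb E[q(D_-)g^\top X]\lesssim\mathbb E[q(D_+)g^\top X]=\mathbb E_\rho\gamma\lesssim bN_\rho.$$

Inequality (11), without truncation, gives $\psi(\rho)\lesssim b$.

Taking $\rho=1/2$ yields $\mathcal C\lesssim b^2$, and a general $\rho$ yields $\mathcal G\lesssim1$. Raw belongs to both classes and attains both orders. This proves part 3 and the first assertion of Theorem 5.1.

## B.5 Proof of Proposition 4.2

Take $Y=(y^\top w/\|w\|^2)a$. By rotational invariance, its risk at $g$ equals its risk under $\mathbb P_\rho$, namely

$$(1-\rho^2)(1+\mathbb E\|w\|^{-2})=(1-\rho^2)\Big(1+\frac{r-m}{n(m-2)}\Big)\le(1-\rho^2)\frac{m-1}{m-2}.$$

Projecting onto $a^\perp$ and using (8), the risk of $cX+da$ is at least

$$(1-\rho^2)\Big[(c-1)^2+c^2\,\frac{r-3}m\Big]\ge(1-\rho^2)\frac{r-3}{r-3+m}.\qquad\square$$

# C Proofs of the safe gains

Here $m,\rho,\delta$ are fixed, and constants may depend on them. Put $A(\mu)=\mathsf E[P/(L+\mu)]$. The function $\mu A(\mu)$ increases strictly and continuously from zero to one, so $\nu$ is well defined. Jensen's inequality and $L>0$ give $0<\Phi<1$.

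Let $c=1-\Phi$ and $\varphi=(L-c)/(L+\nu)$. The function $\varphi$ is bounded and strictly increasing in $L$. From (7) and $\mathsf EL=1$,

$$\mathsf E\varphi=0,\qquad \mathsf E[L\varphi]=\mathsf E[(L+\nu)\varphi^2]=\Phi.\tag{19}$$

## C.1 Consequences of safety

For a safe rule, take $\psi=(\sqrt{1-\delta}-o(1))b$ away from $\rho$, and take $\psi(\rho)^2$ to be $(1-o(1))b^2$ times its gain. Let

$$\mathcal E=\{\|y\|^2+\|w\|^2\le C\log k\}.$$

For large $C$, (14) bounds the probability of $\mathcal E^c$ by $6k^{-3}$ at every cosine. Thus (11) holds at every cosine.

Since $(\log k)^2=o(r)$, the following hold uniformly on $\mathcal E$.

- By Appendix A.3, the densities of $(y,w)$ under $\mathbb P_0$ and $\mathbb P_\rho$ are $1+o(1)$ times the corresponding Gaussian densities. Also $\Lambda:=d\mathbb P_\rho/d\mathbb P_0=(1+o(1))L$.
- The identity $n\|\Pi_Ug\|^2=y^\top(I+ww^\top/n)^{-1}y$ gives $G^2=(1+o(1))P$.
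- For $|\rho'|\le1/\log k$, (15) gives $\log(d\mathbb P_{\rho'}/d\mathbb P_0)=O(|\rho'|\log k)$.

At $\rho'=\pm\sqrt b$, the last likelihood ratio tends to one. Hence $N_{\rho'}\sim N_0$ and $\mathbb E_{\rho'}t=\mathbb E_0\hat t+o(N_0)$. Inequalities (11) and (13) give $\rho'\mathbb E_{\rho'}t\ge-O(bN_0)$ for both signs. Therefore

$$\mathbb E_0\hat t=o(N_0).\tag{20}$$

At cosine zero, (10), (11), and Cauchy–Schwarz give, for fixed $\mu>0$,

$$(1-\delta-o(1))N_0^2\le(\mathbb E_0Gs)^2\le(A(\mu)+o(1))\,\mathbb E_0[(\Lambda+\mu)s^2].$$

Since $\mathbb E_0[(\Lambda+\mu)(s^2+\hat t^2)]=N_\rho^2+\mu N_0^2$, it follows that

$$0\le\mathbb E_0[(\Lambda+\mu)\hat t^2]\le N_\rho^2-\Big(\frac{1-\delta}{A(\mu)}-\mu-o(1)\Big)N_0^2.$$

The coefficient in parentheses has a positive limit at $\mu=\nu/2$ and limit zero at $\mu=\nu$. Using these values in turn,

$$N_0\lesssim N_\rho,\qquad \mathbb E_0[(\Lambda+\nu)\hat t^2]\le(1+o(1))N_\rho^2.\tag{21}$$

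## C.2 Proof of Theorem 5.1

In the threshold rule of Appendix B.3, choose $\beta$ so that

$$b^2\alpha^2\pi(\rho)=1.\tag{22}$$

The left side is continuous in $\beta$ and ranges from zero to infinity. A solution therefore exists, and $\beta\to\infty$ because $b\to0$. For $\rho'\in\{0,\rho\}$, the chi-square tail satisfies $\pi(\rho')\asymp\beta^{m/2-1}e^{-\beta/(1+\rho')}$. Substitution in (22) gives

$$\beta\asymp\log k,\qquad \pi(\rho)^{1+2\rho}\asymp\beta^{2+(m-2)\rho}/k.$$

Hence $\pi(\rho)/b^2$ has the order in (6), and in particular tends to infinity.

**Attainment.** At cosines $\rho'\le\rho$, (18) bounds the ratio to Raw below by $(1-o(1))(1-2\theta)^2/(1+\theta^2)$. At $\rho'>\rho$, it gives the lower bound $(1-o(1))\min\{(1-2\theta)^2,\rho^2\pi(\rho)/b^2\}$. The rule is thus $\delta$-safe for a small fixed $\theta$ and large $r$. Its gain at $\rho$ is at least a constant times $\alpha^2\pi(\rho)^2=\pi(\rho)/b^2$.

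**Upper bound.** Consider any safe shrinkage rule, so that $t\ge0$. At $\rho'=-1/\log k$, we have $d\mathbb P_{\rho'}/d\mathbb P_0\asymp1$ on $\mathcal E$. By (11), (13), and (21),

$$\mathbb E_0t\lesssim\mathbb E_{\rho'}t\le(\log k)\,\mathbb E_{\rho'}\gamma\lesssim\beta bN_\rho.$$

On $\mathcal E\cap\{V_+\le m+2\beta\}$, we have $\Lambda\lesssim e^{\rho\beta/(1+\rho)}\asymp\pi(\rho)/\pi(0)$. The rest of $\mathcal E$ has $\mathbb P_\rho$-probability $O(\pi(\rho))$. Change measure on the first part, and apply Cauchy–Schwarz and (13) on the second. By (22),

$$\mathbb E_\rho[\gamma+\rho t]\lesssim\Big(b+\beta b\,\frac{\pi(\rho)}{\pi(0)}+\sqrt{\pi(\rho)}\Big)N_\rho\lesssim\sqrt{\pi(\rho)}\,N_\rho.$$

Thus $\psi(\rho)^2\lesssim\pi(\rho)$, and the gain is $O(\pi(\rho)/b^2)$. □

## C.3 Proof of Theorem 5.2

**Upper bound.** Dominated convergence and (19) give $\mathbb E_0[(\Lambda-c)^2/(\Lambda+\nu);\mathcal E]\to\Phi$. By (20), (21), and Cauchy–Schwarz,

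$$\mathbb E_\rho\hat t=\mathbb E_0[(\Lambda-c)\hat t]+o(N_\rho)\le(\sqrt\Phi+o(1))N_\rho.$$

Now (11) and (13) give $\psi(\rho)^2\le\rho^2\Phi+o(1)$, as required.

**Attainment.** Evaluate $L$, $P$, and $\varphi$ at the Gaussian pairs (17), and write $\mathsf E_{\rho'}$ for expectation at correlation $\rho'$. For $\sigma>0$, set

$$Y=\frac b{L+\nu}X+\sigma\varphi\,a.$$

The variable $r\,u_i^\top Hu_j/k$ has mean $\mathbf 1\{i=j\}$ and variance at most $2\operatorname{tr}(H^2)/k^2=o(1)$. Also $R_i/r\to1$ in $L^2$. Expanding $X$ shows that $b^2X^\top HX-P$ and $g^\top X-P$ tend to zero in $L^1$, uniformly in $g$ and $H$. With Lemma A.1, at cosine $\rho'$,

$$\mathbb Eg^\top Y=b\Big(\mathsf E_{\rho'}\frac P{L+\nu}+o(1)\Big)+\sigma\rho'\,\mathsf E_{\rho'}\varphi,\qquad \mathbb EY^\top HY=v(\rho')+o(1),$$

where $v(\rho')=\mathsf E_{\rho'}[P/(L+\nu)^2+\sigma^2\varphi^2]$. These Gaussian expectations are continuous on $[-1,1]$.

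The variables $V_\pm$ are independent with laws $(1\pm\rho')\chi_m^2$. Hence $\mathsf E_{\rho'}\varphi$ is strictly increasing in $\rho'$, and it vanishes at zero by (19). The second alignment term is therefore nonnegative, and it is bounded away from zero outside any neighborhood of $\rho'=0$. Outside that neighborhood, the ratio to Raw diverges uniformly. Shrinking the neighborhood shows that the worst-case ratio has lower limit at least $A(\nu)^2/v(0)$.

Since $\mathsf E[P/(L+\nu)^2]<A(\nu)/\nu$, there is $\sigma_*>0$ at which $v(0)=A(\nu)/\nu$. At that value, $A(\nu)^2/v(0)=1-\delta$. Every fixed $\sigma<\sigma_*$ thus gives a safe rule for large $r$. At $\sigma_*$, (19) yields

$$v(\rho)=A(\nu)+\sigma_*^2\Phi-\nu v(0)=\sigma_*^2\Phi.$$

The alignment at cosine $\rho$ tends to $\sigma\rho\Phi$. Letting $r\to\infty$ and then $\sigma\uparrow\sigma_*$ gives $2\mathcal D_H(Y;g)\to\rho^2\Phi$, matching the upper bound.

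**Small losses.** The chi-square moment generating function gives $\mathsf EL^2=(1-\rho^2)^{-m}$. As $\delta\downarrow0$, we have $\nu\to\infty$, and (19) gives $\Phi\le(1+\mathsf EL^2)/\nu\to0$. Hence $c\to1$. By dominated convergence,

$$\nu\delta=\mathsf E\frac{\nu PL}{L+\nu}\to1,\qquad \nu\Phi=\mathsf E\frac{\nu(L-c)^2}{L+\nu}\to(1-\rho^2)^{-m}-1.\qquad\square$$
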